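# Finite-time Heterogeneous Cyclic Pursuit for Integrators of Any Order, with Extension to Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends finite-time heterogeneous cyclic pursuit from single integrators to integrator chains of any order, and from the cycle to any fixed strongly connected digraph. Each agent drives one relay from a weighted average of its relative states, scaled by its own gain, without memory or messages. It is shown that, in the absence of disturbances, one explicit switching function gives finite-time consensus for every choice of positive gains. From every initial state, the consensus time is at most a constant multiple of the minimum time of a centralized controller with the same input bounds. The function and the constant depend only on the order and the graph. With bounded matched disturbances or a negative gain, the design can be tuned to guarantee consensus if and only if the sum of any two gains exceeds the sum of the corresponding disturbance bounds. Exact examples on cycles show that the tuning must depend on the number of agents at order two, and that the constant must grow exponentially with that number at order one.

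## I. Introduction

Consensus is a basic task in cooperative control, in which agents must agree on their states while each observes only a few others. When sensing is one-way, the interactions form a directed graph. The sparsest strongly connected such graph is the directed cycle, which gives rise to cyclic pursuit. In linear cyclic pursuit the agents may use different gains, but agreement is only asymptotic [1]. Sliding mode control gives agreement in finite time, as shown for identical gains in [2].

Mukherjee and Kumar [3] combined these two features for single integrators on a cycle. Their main theorem states that the law $\dot x_i=-w_i\,\mathrm{sign}(x_i-x_{i+1})$ reaches consensus for all positive gains. The time taken is at most the initial spread divided by the sum of the two smallest gains. They also determined how negative one gain may be, and proposed higher order agents on more general digraphs as a further problem.

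For single integrators, general digraphs are now well understood. Ref. [4] studied sign-preserving nonlinearities and showed that agents in consensus may keep drifting together. Ref. [5] obtained a necessary and sufficient condition, and the exact worst-case consensus time, for the law with one signum per edge on any weighted digraph with bounded disturbances. On a cycle, that law is the one in [3].

For higher order agents, the available results have a different form. Finite-time consensus of double integrators with bounded inputs is treated in [6]. For integrator chains on digraphs, [7] gives finite-time leader following by transmitting an auxiliary vector that recovers each agent's offset from the leader, while [8] uses time-dependent reference signals. Ref. [9] proves that stabilizing gains exist for a class of high-order sliding mode chains that includes distributed observers. There are also real obstacles, since linear second order consensus with fixed gains becomes unstable on long directed cycles [10]. The distinguishing property of [3], that a memoryless local relay law works for *all* positive gains, does not appear to have been established at higher orders.

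This paper makes four contributions. First, that property is proved for every order and every fixed strongly connected digraph, using an explicit switching function that depends on the graph. Second, the consensus time is shown to be optimal up to a factor independent of the gains and the initial state. Third, the exact range of gains and disturbance bounds for which the design can be tuned is found. For nonnegative gains, no controller with the same input bounds works outside this range. Fourth, a sufficient condition is given for graphs that only have a globally reachable agent. The new content is at orders two and above. At order one the results recover the two consensus theorems of [3]. On graphs other than cycles the law generally differs from that of [5], whose criterion is not extended here.

Section II collects background, and Section III states the problems. Section IV contains the design and its analysis. Section V applies it to tracking, Section VI gives two exact examples, and Section VII concludes.

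## II. Mathematical Foundations

This section fixes the notation for the graph and recalls two elementary facts.

### A. Cyclic Pursuit and Consensus over Digraphs

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Let $A=[a_{ij}]$ be nonnegative, with zero diagonal and unit row sums, where $a_{ij}>0$ means that agent $i$ senses agent $j$. Put $L=I-A$. The local error of agent $i$ is
$$e_i=(Lx)_i=\sum_j a_{ij}(x_i-x_j).$$
If the graph is strongly connected, there is a unique positive probability vector $p$ with $p^\top L=0$. Define
$$\kappa=\min\{p_ia_{ij}:a_{ij}>0\}\le\min_i p_i .$$
In cyclic pursuit, $e_i=x_i-x_{i+1}$ with indices modulo $n$, and $\kappa=1/n$.

Write $\operatorname{osc}v=\max_iv_i-\min_iv_i$. On a strongly connected graph, a nonconstant vector $v$ has a maximizer $i$ with $(Lv)_i>0$ and a minimizer $j$ with $(Lv)_j<0$. This gives the maximum principle.

**(F1)** If $U\ne\mathcal V$, any values prescribed outside $U$ extend uniquely to a vector $v$ with $(Lv)_i=0$ on $U$. This vector attains its maximum and minimum outside $U$.

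### B. Sliding Mode Control

A relay is modelled by the set-valued map $\mathrm{Sign}(s)$, equal to $\{\mathrm{sign}(s)\}$ for $s\neq0$ and to $[-1,1]$ for $s=0$. Different relays are treated independently, as in [5]. The resulting solutions include all Filippov solutions [11].

**(F2)** A locally Lipschitz function of time has zero derivative almost everywhere (a.e.) on its zero set. Hence, at almost every time, $\frac{d}{dt}|s|=h\dot s$ for every $h\in\mathrm{Sign}(s)$. Likewise, the derivative of a finite maximum equals a.e. the derivative of any term attaining it.

All differential relations below are understood to hold a.e.

## III. Problem Formulation

The agents are integrator chains of order $m\ge1$,
$$x_i^{(m)}=u_i+d_i,\qquad |d_i|\le\delta_i .$$
Agent $i$ has a real gain $w_i$ and measures $e_i,\dot e_i,\dots,e_i^{(m-1)}$. Define
$$c_i=w_i-\delta_i,\qquad F_i=|w_i|+\delta_i,\qquad \gamma=\min_{i\ne j}(c_i+c_j).$$
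For a continuous switching function $\sigma:\mathbb R^m\to\mathbb R$ shared by all agents, the control law is
$$u_i=-w_i\,\mathrm{sign}(\sigma_i),\qquad \sigma_i=\sigma\big(e_i/F_i,\dots,e_i^{(m-1)}/F_i\big).$$
With $f=x^{(m)}$, the closed loop is
$$f_i\in-w_i\,\mathrm{Sign}(\sigma_i)+[-\delta_i,\delta_i], \tag{1}$$
where $f_i=0$ if $F_i=0$. A solution has $x^{(m-1)}$ locally absolutely continuous and satisfies (1) a.e., so that $|f_i|\le F_i$. The right side is bounded and upper semicontinuous with compact convex values. Solutions therefore exist for all $t\ge0$ from every initial state [11].

**Definition 1.** The *consensus time* $t_f$ is the least time such that $x_1(t)=\dots=x_n(t)$ for all $t\ge t_f$.

**Problem 1.** Find one function $\sigma$ that, without disturbances, makes $t_f$ finite for all positive gains and all initial states. Compare $t_f$ with the least time possible under $|u_i|\le w_i$.

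**Problem 2.** Determine the gains and disturbance bounds for which consensus can be guaranteed.

**Assumption 1.** The graph is fixed and strongly connected.

**Assumption 2.** For a given $\theta\in(0,1]$,
$$c_i+c_j\ge\theta(F_i+F_j)>0\qquad\text{for all }i\ne j. \tag{2}$$

**Remark 1.** Without disturbances, all positive gains satisfy (2) with $\theta=1$. In general, (2) holds for some $\theta$ exactly when $\gamma>0$.

## IV. Finite-time Consensus

The switching function has one parameter $\alpha\in(0,1]$. Set $\epsilon_0=0$, $\nu_0=\alpha/256$, and
$$\epsilon_k=\nu_{k-1}^5,\quad \nu_k=\tfrac14\epsilon_k\nu_{k-1}\quad(1\le k<m),\qquad \mu_k=\prod_{j=k+1}^{m-1}\nu_j\quad(0\le k\le m).$$
Empty products equal one, so $\mu_0\le\dots\le\mu_{m-1}=\mu_m=1$. For $y=(y_0,\dots,y_{m-1})$ and $0\le k<m$, put
$$q_k=m-k,\qquad z_k=\mu_{k+1}\cdots\mu_m\,y_k,\qquad r_k=\max_{j\le k}|z_j|^{1/q_j}.$$
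Define
$$\psi_0=0,\qquad \psi_k=\epsilon_k\frac{s_{k-1}}{r_k},\qquad s_k=z_k+\psi_k,\qquad \sigma(y)=s_{m-1}, \tag{3}$$
with $\psi_k=0$ when $r_k=0$. Along a trajectory with $\dot y_k=y_{k+1}$, write $z_m=y_m$. Then $\dot z_k=\mu_{k+1}z_{k+1}$ for all $k<m$.

**Remark 2.** For $m=1$, $\sigma=y_0$, which gives the law of [3]. For $m=2$, $\sigma$ has the sign of $y_1+\epsilon_1|y_0|^{1/2}\mathrm{sign}(y_0)$. Recursion (3) is a variant of Levant's homogeneous construction for a single plant [12]. Here the denominator $r_k$ also includes $z_k$, which keeps $\dot\psi_k$ bounded.

**Lemma 1.** *The functions in (3) are continuous, and*
$$|s_k|\le2r_k^{q_k},\qquad|\psi_k|\le2\epsilon_kr_k^{q_k},\qquad|\psi_{k+1}|\le2\epsilon_{k+1}|s_k|^{1-1/q_k}, \tag{4}$$
*the last for $k\le m-2$. Along a trajectory with $z_m$ essentially bounded, $\psi_k$ is locally Lipschitz in time, and*
$$|\dot\psi_k|\le4\epsilon_kD_k,\qquad D_k=\mu_kr_k^{q_k-1}+\mu_{k+1}|z_{k+1}|, \tag{5}$$
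*where $r_k^0=1$.*

*Proof.* The first two bounds in (4), and (5), are trivial for $k=0$. Assume them for $k-1$. Then $|s_{k-1}|\le2r_k^{q_k+1}$, which gives the first two bounds for $k$ and continuity at $r_k=0$. The third bound follows from $r_{k+1}\ge r_k\ge(|s_k|/2)^{1/q_k}$.

By (5) for $k-1$,
$$|\dot s_{k-1}|\le(1+8\epsilon_{k-1})\mu_kr_k^{q_k}\le2\mu_kr_k^{q_k}.$$
Where $r_k>0$, the function $r_k$ is locally Lipschitz. For an index $j$ attaining the maximum in $r_k$, one has $|\dot r_k|\le\mu_{j+1}|z_{j+1}|/r_k^{q_j-1}$. This is at most $\mu_k$ if $j<k$. Whether $j<k$ or $j=k$, it follows that $r_k^{q_k-1}|\dot r_k|\le D_k$. Therefore
$$|\dot\psi_k|\le\epsilon_k\left(\frac{|\dot s_{k-1}|}{r_k}+\frac{|s_{k-1}||\dot r_k|}{r_k^2}\right)\le4\epsilon_kD_k .$$
The function $\psi_k$ is continuous and vanishes where $r_k=0$, and $D_k$ is essentially bounded on bounded intervals. Hence $\psi_k$ is locally Lipschitz at all times, and (F2) gives (5) where $r_k=0$. ∎

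Without a leader, $p^\top e=0$, so the $n$ switching functions cannot be controlled independently. The next lemma avoids any need to make them all vanish first. It only requires the relays to drive them toward a *common sign*, and shows that this property passes down the chain. At the bottom of the chain, errors with a common sign and zero weighted mean must be zero.

Let $Q$ be a set of agents with weights $\pi_i\ge\alpha$ that sum to one. For $v\in\mathbb R^Q$ write $\langle v\rangle=\sum_i\pi_iv_i$, $\|v\|=\sum_i\pi_i|v_i|$, and $v^\pm=\max(\pm v,0)$. Then $\alpha\|v\|_\infty\le\|v\|\le\|v\|_\infty$. From now on, $z_k,s_k,\psi_k$ are vectors indexed by $Q$, and products of vectors are componentwise. Put
$$R=\max_{i\in Q}r_{m-1,i},\qquad K=\frac{4m}{\mu_1\nu_{m-1}^2}.$$

**Lemma 2.** *Consider either of the following cases.*

*(a) $N(v)=\|v\|$.*

*(b) $N(v)=\|v\|-|\langle v\rangle|=2\min(\|v^+\|,\|v^-\|)$, and $\langle z_0\rangle=0$ for all $t\ge t_0$.*

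*Suppose that, for almost every $t\ge t_0$, $\|z_m\|_\infty\le1/\alpha$ and*
$$N(s_{m-1})>0\ \Longrightarrow\ \langle hz_m\rangle\le-\alpha\ \text{ for some }h\text{ with }h_i\in\mathrm{Sign}(s_{m-1,i}). \tag{6}$$
*Then $R(t)=0$ for all $t\ge t_0+KR(t_0)$.*

*Proof.* Let $N_k=N(s_k)$ and
$$V=\max_{0\le k<m}(N_k/\nu_k)^{1/q_k}.$$

*Step 1: comparison of $V$ and $R$.* In case (b), differentiation gives $\langle z_k\rangle=0$, so $\langle s_k\rangle=\langle\psi_k\rangle$. In both cases, then, $\|s_k\|\le N_k+\|\psi_k\|_\infty$. Thus
$$\alpha\|s_k\|_\infty\le\nu_kV^{q_k}+\|\psi_k\|_\infty,\qquad \alpha\|z_k\|_\infty\le\nu_kV^{q_k}+2\|\psi_k\|_\infty. \tag{7}$$
Choose $k$ with $\|z_k\|_\infty=R^{q_k}$. By (4) and (7), $(\alpha-4\epsilon_k)R^{q_k}\le\nu_kV^{q_k}$, and $\alpha-4\epsilon_k\geq\nu_k$. Also, $N_k\le2R^{q_k}$ for every $k$. Hence
$$R\le V\le2R/\nu_{m-1}. \tag{8}$$

*Step 2: the corrections vary slowly.* The claim is that, for $k\le m-2$,
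$$\|\dot\psi_k\|_\infty\le\tfrac1{16}\mu_{k+1}\epsilon_{k+1}\nu_kV^{q_k-1}. \tag{9}$$
This is trivial for $k=0$. For $k\ge1$, put $\eta=(\epsilon_k/\alpha)^{1/2}$. Since $\nu_k\le\epsilon_k$, relations (4), (7) and (8) give $\|s_k\|_\infty\le3\eta^2V^{q_k}$. As $3\eta^2\le1$ and $q_k\ge2$, the last bound in (4) gives
$$\|\psi_{k+1}\|_\infty\le2\sqrt3\,\epsilon_{k+1}\eta V^{q_k-1}.$$
By (7) and $\nu_{k+1}\le\epsilon_{k+1}\eta$,
$$\|z_{k+1}\|_\infty\le8\epsilon_{k+1}(\eta/\alpha)V^{q_k-1}.$$
Substitute this and $\mu_k=\frac14\mu_{k+1}\epsilon_{k+1}\nu_k$ into (5):
$$\|\dot\psi_k\|_\infty\le\mu_{k+1}\epsilon_{k+1}V^{q_k-1}\big(\epsilon_k\nu_k+32\epsilon_k\eta/\alpha\big).$$
Now $\epsilon_k\le1/32$, and $32\epsilon_k\eta/\alpha=128\nu_k(\nu_{k-1}/\alpha)^{3/2}\le\nu_k/32$. This proves (9).

*Step 3: passage between levels.* Let $V>0$ and $k\le m-2$. Then
$$\dot s_k=\mu_{k+1}(s_{k+1}-\psi_{k+1})+\dot\psi_k .$$
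Each $\psi_{k+1,i}$ has the sign of $s_{k,i}$, and $|\psi_{k+1,i}|\ge\epsilon_{k+1}|s_{k,i}|/V$ by (8). Take the weighted sum over the agents with $\pm s_{k,i}>0$ and use (F2). For either sign,
$$\frac d{dt}\|s_k^\pm\|\le\mu_{k+1}\left(\|s_{k+1}^\pm\|-\frac{\epsilon_{k+1}}V\|s_k^\pm\|\right)+\|\dot\psi_k\|_\infty .$$
In case (a), add the two inequalities. In case (b), the relations
$$N_k=2\|s_k^\pm\|\mp\langle\psi_k\rangle-|\langle\psi_k\rangle|,\qquad 2\|s_k^\pm\|\ge N_k$$
hold at all times for both signs. Differentiate the identity, and at the given instant select the sign for which $2\|s_{k+1}^\pm\|=N_{k+1}$. In both cases,
$$\dot N_k\le\mu_{k+1}\big(N_{k+1}-\epsilon_{k+1}N_k/V\big)+4\|\dot\psi_k\|_\infty. \tag{10}$$

*Step 4: decrease of $V$.* The function $V$ is continuous, and locally Lipschitz where positive. Suppose $V>0$ and let $k$ attain its maximum. Then $N_k=\nu_kV^{q_k}$ and $\dot N_k=q_k\nu_kV^{q_k-1}\dot V$.

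If $k\le m-2$, then $N_{k+1}\le\frac14\epsilon_{k+1}\nu_kV^{q_k-1}$. Relations (9) and (10) give
$$q_k\dot V\le\mu_{k+1}\epsilon_{k+1}\left(\tfrac14-1+\tfrac14\right)\le-\tfrac12\mu_1\nu_{m-1}.$$
If $k=m-1$, then (5) gives $\|\dot\psi_{m-1}\|_\infty\le8\epsilon_{m-1}/\alpha\le\alpha/4$. By (F2) and (6),
$$\dot N_{m-1}\le\langle hz_m\rangle+2\|\dot\psi_{m-1}\|_\infty\le-\alpha/2,$$
so $\dot V\le-1$.

Thus $\dot V\le-\mu_1\nu_{m-1}/(2m)$ wherever $V>0$. By (8), $V$ reaches zero within time $KR(t_0)$ and cannot leave it. ∎

To verify (6), one must deal with agents on their switching surfaces, whose inputs are unknown. The multiplier $h$ is free at these agents, and can be chosen to cancel their inputs. The choice is a harmonic function of the time-reversed chain, a standard tool in the potential theory of Markov chains [13].

**Lemma 3.** *Let Assumption 1 hold. Let $P,M,O\subset\mathcal V$ be disjoint, with at least two of them nonempty. There are $h\in[-1,1]^n$, equal to $1,-1,0$ on $P,M,O$ respectively, and $g\in\mathbb R^n$, such that*
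$$\sum_ip_ih_i(Lv)_i=g^\top v\qquad\text{for all }v\in\mathbb R^n. \tag{11}$$
*The vector $g$ is nonnegative on $P$, nonpositive on $M$, and zero outside $P\cup M\cup O$. Moreover,*
$$\sum_jg_j=0,\qquad\sum_{j\in O}|g_j|\le G:=\sum_{j\in P\cup M}|g_j|,\qquad G\ge\frac{\kappa}{2n}. \tag{12}$$

*Proof.* The matrix $A^*$ with entries $A^*_{ji}=p_ia_{ij}/p_j$ is stochastic and irreducible, and $p^\top A^*=p^\top$. By (F1) for $A^*$, the prescribed values extend to $h\in[-1,1]^n$ with $h=A^*h$ outside $P\cup M\cup O$. Put $g_j=p_j(h-A^*h)_j$. Identity (11), the signs of $g$, and $\sum_jg_j=0$ follow directly.

The numbers $\hat g_j=p_j(|h|-A^*|h|)_j$ also sum to zero. Since $A^*|h|\ge|A^*h|$, they satisfy $\hat g_j\le|g_j|$ on $P\cup M$, $\hat g_j\le-|g_j|$ on $O$, and $\hat g_j\le0$ elsewhere. Summation gives $\sum_O|g_j|\le G$.

Since $g$ sums to zero, $g^\top h\le\frac12\operatorname{osc}h\sum_j|g_j|\le G\operatorname{osc}h$. On the other hand, (11) and $p^\top A=p^\top$ give
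$$g^\top h=\tfrac12\sum_{i,j}p_ia_{ij}(h_i-h_j)^2\ge\frac{\kappa}{2n}(\operatorname{osc}h)^2 .$$
The inequality is Cauchy–Schwarz along a simple path from a maximizer of $h$ to a minimizer. As $\operatorname{osc}h\ge1$, it follows that $G\ge\kappa/(2n)$. ∎

The admissible range of the parameter can now be specified:
$$\lambda=\left(1+\frac1n\right)\frac{2-\theta}\theta,\qquad\Gamma=\lambda^{n-1},\qquad0<\alpha\le\frac{\theta\kappa}{2n(n+1)\Gamma}. \tag{13}$$
The next lemma treats a group of agents whose values $F_i$ are comparable.

**Lemma 4.** *Let Assumption 1 and (13) hold. Let $\mathcal V$ be the disjoint union of $U$, $Q\neq\emptyset$ and $O$, with $\phi=\min_QF_i>0$ and $\max_QF_i\le\Gamma\phi$. Suppose that, for $t\ge t_0$, $e_i=0$ on $U$ and the agents in $Q$ obey (1), (3). Suppose also that either*

*(a) $O\ne\emptyset$, $|f_j|\le b$ on $O$, and $c_i-b\ge\theta\phi/(n+1)$ on $Q$, for a constant $b$; or*

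*(b) $O=\emptyset$, and (2) holds for distinct $i,j\in Q$.*

*Then $e_i=0$ on $Q$ for all $t\ge t_0+KR(t_0)$.*

*Proof.* Put $W=\sum_Qp_iF_i\le\Gamma\phi$ and $\pi_i=p_iF_i/W$. Then $\pi_i\ge\kappa/\Gamma\ge\alpha$. It suffices to check the corresponding case of Lemma 2 for $y_{k,i}=e_i^{(k)}/F_i$.

In case (b), $\langle z_0\rangle$ is a multiple of $\sum_Qp_ie_i=p^\top e=0$. In both cases, $|f_j|\le\Gamma\phi$ on $Q\cup O$, because $b<c_i\le F_i$ for $i\in Q$ in case (a). Since $(Lf)_i=0$ on $U$, (F1) extends this bound to all agents. Hence $|z_{m,i}|=|(Lf)_i|/F_i\le2\Gamma\le1/\alpha$ on $Q$.

Suppose $N(s_{m-1})>0$, and let $P$ and $M$ consist of the agents in $Q$ with $\sigma_i>0$ and $\sigma_i<0$. At least two of $P,M,O$ are nonempty. The vector $h$ of Lemma 3 satisfies $h_i\in\mathrm{Sign}(\sigma_i)$ on $Q$. Since $h=0$ on $O$ and $Lf=0$ on $U$, (11) gives
$$\langle hz_m\rangle=g^\top f/W .$$
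By (1), $f_j\le-c_j$ on $P$ and $f_j\ge c_j$ on $M$. Thus $g_jf_j\le-|g_j|c_j$ on $P\cup M$.

In case (a), (12) gives
$$g^\top f\le-\big(\min_Qc_i-b\big)G\le-\theta\phi G/(n+1).$$
In case (b), $|g|$ has total mass $G/2$ on each of $P$ and $M$, so
$$g^\top f\le-\tfrac12G\big(\min_Pc_i+\min_Mc_j\big)\le-\theta\phi G .$$
In both cases $\langle hz_m\rangle\le-\theta\kappa/(2n(n+1)\Gamma)\le-\alpha$, which is (6). ∎

The initial disagreement is measured by the time scale
$$\rho=\max_{i\ne j}\ \max_{0\le k<m}\left(\frac{|x_i^{(k)}(0)-x_j^{(k)}(0)|}{F_i+F_j}\right)^{1/(m-k)} .$$

**Theorem 1.** *Let Assumption 1 hold. Fix $m\ge1$, $\theta\in(0,1]$, and $\alpha$ as in (13), and put $C=(1+2\Gamma K)^n$. For all gains and disturbance bounds satisfying (2), every solution of (1), (3) reaches consensus, and*
$$\rho\le t_f\le C\rho .$$
*The lower bound holds for every motion with $|x_i^{(m)}|\le F_i$, however it is generated.*

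*In particular, without disturbances, the single switching function obtained with $\theta=1$ works for all positive gains. From every initial state, it takes at most $C$ times the least consensus time achievable under $|u_i|\le w_i$.*

*Proof.* The derivatives of order below $m$ agree at $t_f$. Taylor's formula about $t_f$ gives
$$|x_i^{(k)}(0)-x_j^{(k)}(0)|\le(F_i+F_j)\,t_f^{q_k}/q_k!,$$
so $t_f\ge\rho$. Taylor's formula about zero gives
$$|x_i^{(k)}(t)-x_j^{(k)}(t)|\le(F_i+F_j)\sum_{l=0}^{q_k}\rho^{q_k-l}\frac{t^l}{l!}\le(F_i+F_j)(\rho+t)^{q_k}. \tag{14}$$

Sort the agents by $F_i$, and cut the list between consecutive values $F\le F'$ whenever $F'>\lambda F$. Within each resulting group, the largest value is at most $\Gamma$ times the smallest. By (2), at most one agent has $F_i=0$, and it then forms the lowest group alone. The groups are treated from the highest down, in the spirit of the hierarchy of controls [14].

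Let $Q$ be the current group, with $U$ the union of the higher groups and $O$ the union of the lower ones. Assume inductively that $e_i=0$ on $U$ for $t\ge t_0$. For the highest group, $U=\emptyset$ and $t_0=0$.

If $O\ne\emptyset$, put $b=\max_OF_j<\phi/\lambda$. For $i\in Q$ and $j\in O$, (2) and $c_j\le F_j$ give $c_i\ge\theta\phi-(1-\theta)b$. Hence
$$c_i-b\ge\theta\phi-(2-\theta)\phi/\lambda=\theta\phi/(n+1),$$
and Lemma 4(a) applies. If $O=\emptyset$ and $|Q|\ge2$, Lemma 4(b) applies. If $O=\emptyset$ and $|Q|=1$, consensus already holds by (F1).

It remains to bound the duration of each stage. By (F1), the extreme entries of $x^{(k)}(t_0)$ occur in $Q\cup O$. For $i\in Q$, (14) therefore gives
$$|z_{k,i}(t_0)|\le\operatorname{osc}x^{(k)}(t_0)/\phi\le2\Gamma(\rho+t_0)^{q_k}.$$
Thus $R(t_0)\le2\Gamma(\rho+t_0)$. By Lemma 4, the errors on $U\cup Q$ vanish from a time $t_1$ with
$$\rho+t_1\le(1+2\Gamma K)(\rho+t_0).$$
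There are at most $n$ groups, so $Lx=0$ for all $t\ge C\rho$. The last assertion follows from Remark 1 and the lower bound. ∎

**Remark 3.** The groups appear only in the proof. An agent needs its own $w_i$ and $\delta_i$ and the common parameter $\alpha$, but not the gains of the other agents. For undisturbed cyclic pursuit, $\Gamma<3$, so $\alpha=1/(6n^2(n+1))$ is admissible at every order.

**Remark 4.** For $m=1$, the argument of [3] gives a more precise bound. Away from consensus, some maximizer $i$ of $x$ has $e_i>0$ and some minimizer $j$ has $e_j<0$. By (F2), $\frac d{dt}\operatorname{osc}x=f_i-f_j\le-\gamma$, so $t_f\le\operatorname{osc}x(0)/\gamma$. This argument is unavailable for $m\ge2$, since the relays do not set the velocities.

Theorem 1 solves Problem 1. The next theorem shows that its condition on the gains cannot be weakened, and so solves Problem 2.

**Theorem 2.** *Let Assumption 1 hold, let $m\ge1$, and fix real gains and disturbance bounds. There is an $\alpha$ for which all solutions of (1), (3) reach consensus in finite time if and only if*
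$$w_i+w_j>\delta_i+\delta_j\qquad\text{for all }i\ne j. \tag{15}$$
*If the gains are nonnegative and (15) fails, no controller with $|u_i|\le w_i$ guarantees even asymptotic consensus.*

*Proof.* Sufficiency follows from Theorem 1 and Remark 1. Suppose $\gamma\le0$, and relabel the agents so that $c_1\le c_2\le\dots\le c_n$. Put $f_1=-c_1$ and $f_2=c_2$, so that $f_1-f_2=-\gamma\ge0$. Kakutani's fixed point theorem on $\prod_{j\ge3}[-|w_j|,|w_j|]$ gives numbers
$$f_j\in-w_j\,\mathrm{Sign}\big((Lf)_j\big),\qquad j\ge3 .$$
If $\max_jf_j>f_1$, some maximizer $j\ge3$ has $(Lf)_j>0$. Then $f_j=-w_j\le-c_j\le f_1$, a contradiction. If $\min_jf_j<f_2$, some minimizer $j\ge3$ has $(Lf)_j<0$. Then $f_j=w_j\ge c_j\ge f_2$, again a contradiction. Hence $f_2\le f_j\le f_1$ for all $j$, and $(Lf)_1\ge0\ge(Lf)_2$.

For every $\alpha$, the function (3) is odd, and is nonnegative when all its arguments are nonnegative. If $\gamma<0$, take $x(t)=f(1+t)^m/m!$. Each $e_j^{(k)}$ has the sign of $(Lf)_j$, so $\mathrm{Sign}((Lf)_j)\subset\mathrm{Sign}(\sigma_j)$. Thus $x$ solves (1) with $d_1=\delta_1$, $d_2=-\delta_2$ and no other disturbance, and $x_1-x_2\to\infty$.

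If $\gamma=0$, all entries of $f$ are equal. By (F1), choose $\xi$ with $\xi_1=1$, $\xi_2=0$ and $(L\xi)_j=0$ for $j\ge3$. Then $(L\xi)_1\ge0\ge(L\xi)_2$. Hence $x(t)=\xi+ft^m/m!$ solves (1), with $x_1-x_2\equiv1$.

Finally, if $|u_i|\le w_i$, the same disturbances give $(x_1-x_2)^{(m)}\ge-\gamma\ge0$ under any controller. If the agents start at rest with $x_1>x_2$, this gap never decreases. ∎

**Remark 5.** Without disturbances, (15) allows one negative gain, provided its magnitude is below every other gain. The threshold found in [3] for single integrators on a cycle therefore holds at every order and on every strongly connected digraph.

## V. Cooperative Tracking Scheme

Lemma 4(a) places no control law on the agents in $O$, so it also applies to tracking. Drop Assumption 1, and let $\mathcal R$ be the set of agents that can be reached from every agent along sensing edges. If $\mathcal R=\{r\}$, agent $r$ senses nobody and is a leader. Its motion may then be arbitrary, subject to $|x_r^{(m)}|\le F_r$.

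**Theorem 3.** *Let the graph be fixed, with $\mathcal R\ne\emptyset$, and put $b_0=\min_{\mathcal R}F_j$. Suppose (15) holds within $\mathcal R$, and $w_i-\delta_i>b_0$ for $i\notin\mathcal R$. Then, for all sufficiently small $\alpha$, every solution of (1), (3) reaches consensus in finite time.*

*Proof.* Choose $\theta$ so that (2) holds within $\mathcal R$ and $c_i-b_0\ge\theta F_i$ outside it. The agents in $\mathcal R$ sense only each other and form a strongly connected graph. For small $\alpha$ they reach consensus by Theorem 1, or trivially if there is only one. Afterwards their common $m$-th derivative is bounded by $b_0$.

For the analysis only, give the rows of $A$ indexed by $\mathcal R$ the off-diagonal entries $1/(n-1)$. The new graph is strongly connected, and the errors outside $\mathcal R$ are unchanged. Let $\alpha$ also satisfy (13) for this graph.

Group the agents outside $\mathcal R$ as in Theorem 1. Apply Lemma 4(a) from the highest group down, with $O$ consisting of $\mathcal R$ and the lower groups. For the lowest group, take $b=b_0$, so that $c_i-b\ge\theta\phi$. For any other group, take $b=\phi/\lambda$. This exceeds every $F_j$ in the lower groups, and hence exceeds $b_0$. Also, $c_i-b\ge\theta\phi-\phi/\lambda\ge\theta\phi/(n+1)$. All errors outside $\mathcal R$ therefore vanish in finite time, and (F1) gives consensus. ∎

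**Remark 6.** With a single leader and $|u_i|\le w_i$, the condition $w_i-\delta_i>F_r$ is necessary for any controller, by the last argument in the proof of Theorem 2. Fixed relative spacings are obtained by subtracting a constant offset from each $x_i$. Vector states are handled one coordinate at a time.

## VI. Examples

Both the switching function and the constant in Theorem 1 depend on the graph. Two exact solutions on undisturbed cycles show why.

### Example 1: Dependence of the Switching Function on $n$

For $m=2$ and unit gains, Remark 2 gives the closed loop
$$\ddot x_i\in-\mathrm{Sign}\big(\dot e_i+\beta|e_i|^{1/2}\mathrm{sign}(e_i)\big),\qquad e_i=x_i-x_{i+1}, \tag{16}$$
with $\beta=\epsilon_1$. *If $n\ge3$, $\beta>0$ and $\beta^2>4/(n-2)$, then (16) has a solution with unbounded errors.* No fixed $\beta>0$ therefore works on all cycles.

To prove this, take $\Lambda>1$. Define $X$ by $X(0)=\dot X(0)=0$ and $\ddot X=(-1)^k$ on $(\Lambda^k,\Lambda^{k+1})$ for $k\in\mathbb Z$. Then $X(\Lambda t)=-\Lambda^2X(t)$. With $\omega=\Lambda^{2/n}\in(1,\Lambda)$, put
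$$x_j(t)=\omega^{-2j}X(\omega^jt),$$
so that $x_{j+n}=x_j$. Let $e=x_0-x_1$ and $s=\dot e+\beta|e|^{1/2}\mathrm{sign}(e)$. The switching function of agent $j$ is $\omega^{-j}s(\omega^jt)$, and $s(\Lambda t)=-\Lambda s(t)$. Hence (16) holds if $s\le0$ on $[1,\Lambda]$.

Put $\tau=\Lambda-\Lambda/\omega$. Then $\ddot e=0$ on $(1,\Lambda-\tau)$ and $\ddot e=2$ on $(\Lambda-\tau,\Lambda)$. Write $e(1)=E$ and $\dot e(1)=-v$. The relations $\dot e(\Lambda)=\Lambda v$ and $e(\Lambda)=-\Lambda^2E$ give
$$v=\frac{2\tau}{1+\Lambda},\qquad\frac E{v^2}=\frac1{1+\Lambda^2}\left(\frac{\Lambda^2-1}{2\tau}-\frac{(1+\Lambda)^2}4\right).$$
The last expression tends to $(n-2)/4$ as $\Lambda\downarrow1$, and to $-1/4$ as $\Lambda\to\infty$. Choose $\Lambda$ so that it equals $\beta^{-2}$. Then $E>0$ and $s(1)=s(\Lambda)=0$.

On $[1,\Lambda-\tau]$, $\dot e$ is constant and $e$ decreases, so $s\le0$. Let $t^*$ be the zero of $\dot e$ in $(\Lambda-\tau,\Lambda)$. On $[t^*,\Lambda]$, both $e$ and $\dot e$ increase, so $s\le s(\Lambda)=0$. On $[\Lambda-\tau,t^*]$, the inequality $s\le0$ is equivalent to $\dot e^2-\beta^2e\ge0$. Since $\dot e^2-4e$ is constant there, $\dot e^2-\beta^2e$ is an affine function of the monotone function $e$. It is nonnegative at both ends, and hence throughout. Thus (16) holds, and $|e(\Lambda^k)|=\Lambda^{2k}E\to\infty$.

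### Example 2: Dependence of the Time Factor on $n$

Take $m=1$ and $w_i=x_i(0)=3^i$. A centralized controller brings all agents to the origin at time one. Put $\tau_i=(3/2)^{n-i}$. For $0\le t\le\tau_1-1$, cyclic pursuit has the solution
$$x_i(t)=\max\big\{w_1(1+t),\ w_i\min(1+t,\ 2\tau_i-1-t)\big\}.$$
Indeed, agent $i<n$ rises until agent $i+1$ passes it on the way down, which happens when $1+t=\tau_i$. It then descends, staying above agent $i+1$, until it joins agent 1 and slides with it. Agent $n$ descends from the start until it joins agent 1.

Since $x_2>x_1$ for $t<\tau_1-1$, the consensus time is at least $(3/2)^{n-1}-1$. A factor that is uniform in the gains must therefore be exponential in $n$, even for the law of [3].

## VII. Conclusions

Finite-time consensus for all positive gains was shown to hold for undisturbed integrator chains of every order on every fixed strongly connected digraph, under a memoryless relay law. The consensus time is optimal up to a factor independent of the gains and the initial state. With disturbances or a negative gain, the design can be tuned exactly when (15) holds.

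The explicit constants are very conservative, and the common trajectory after consensus is not prescribed. Open questions include the exact range of $\beta$ in (16), the best time factor for $m\ge2$, and the extension to switching graphs.
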